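# Finite Passive Data, No Offline Error: The Regret Exponent of Online Reinforcement Learning with Action-Free Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-free observations are cheap, but existing guarantees for using them in online reinforcement learning (RL) need the dataset to grow with the length of the interaction. For linear MDPs with identifiable dynamics, Wu et al. (2024) bound the regret after $T$ steps by a $\sqrt T$ term plus an offline error of order $T/\sqrt N$, where $N$ is the dataset size. We remove the offline error using a dataset whose size does not depend on $T$, and we assume neither linearity nor identifiability. Consider any finite model class $\mathcal M$ with $A$ actions and effective horizon $H$, and passive states that cover the successors of optimal actions with coefficient $C$. For every $\alpha\in(0,1]$, a dataset of $\widetilde O(CA^\alpha\log|\mathcal M|)$ states gives cumulative action gap

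$$\widetilde O\Big(H\,(CA\log|\mathcal M|)^{\frac{\alpha}{1+\alpha}}\;T^{\frac1{1+\alpha}}\Big)$$

along a single trajectory without resets. The size of the dataset therefore controls the exponent of the regret. We prove lower bounds that match this rate in every parameter, up to logarithms. They hold for datasets of any size when $\alpha=1$, and for datasets smaller by logarithmic factors when $\alpha<1$.

## 1. Introduction

RL benefits greatly from previously collected data, yet most recorded behavior comes without action or reward labels. Passive RL asks how such data can make later online learning cheaper.

Wu et al. (2024) address this question for $d$-dimensional linear MDPs with *identifiable* dynamics, in which the learner knows the set of next-state distributions available at each state. With $H=1/(1-\gamma)$ and their coverage coefficient $C^\dagger$, their Theorem 3.3 states the regret bound

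$$\widetilde O\Big(\frac{H^2d}{\sqrt{NC^\dagger}}\,T+Hd\sqrt T\Big).\tag{1}$$

This guarantee has two limitations. First, it is linear in $T$ for every fixed dataset, and a $\sqrt T$ rate requires $N$ of order $T$. Second, its assumptions leave little for the data to do. Identifiability already determines the optimal value function, and linear MDPs can be explored with no offline data.

We overcome both by using passive data to learn where the optimal policy goes. From unlabeled states we build an *envelope*: a measure of small mass that contains all but a fraction $p$ of the next-state distribution of every optimal action. Discarding the uncovered fraction would cost regret proportional to $pT$. However, the optimal policy returns to the envelope from every state. Excursions of length $j$ have probability $p^j$ and branch in only $A^j$ ways. Once $Ap<1$, excursions of all lengths can be explored at a constant-factor cost. When $Ap>1$, the balance between $A^j$ and $p^j$ sets the regret exponent.

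The table summarizes the results, with $L=\log(e|\mathcal M|)$ and logarithmic factors omitted. Regret here is the cumulative action gap, which is the quantity that the argument for (1) addresses (see Section 2).

| Result | Dynamics | Passive states | Regret |
|---|---|---|---|
| Wu et al. (2024) | linear, identifiable | $N$ | Equation (1) |
| Theorem 3.2 | any finite class | $CA^\alpha L$ | $H(CAL)^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}$ |
| Corollary 3.3 | linear, identifiable | $CAd$ | $H\sqrt{\min\{d,CA\}\,dT}$ |
| Theorem 4.1(a) | some finite class | $\lesssim CA^\alpha$ | $\gtrsim H(CAL)^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}$ |
| Theorem 4.1(b) | some finite class | any number | $\gtrsim H\sqrt{CALT}$ |
| Theorem 4.1(c) | some finite class | none | $\gtrsim T$ |

### 1.1. Related Work

**Passive RL.** Besides Wu et al. (2024), the closest work is Song et al. (2024). Building on Sun et al. (2019), they give an episodic PAC guarantee for state-only data. They assume value-function realizability and completeness, and that a policy in the learner's class can generate the data. We need no resets and no such generating policy, and one dataset serves every $T$. In exchange, we assume a model class and coverage from every start state, so neither set of assumptions contains the other. Misra et al. (2024) study video data for representation learning.

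**Offline and Hybrid RL.** With action labels, single-policy coverage suffices for model-based offline RL (Uehara & Sun, 2022) and for several hybrid methods (Song et al., 2023; Tan & Xu, 2026). In these guarantees the offline sample size grows as the target error shrinks.

**Coverage in Online RL.** Xie et al. (2023) show that exploration is tractable when one distribution covers all policies. They also observe that the mere existence of a distribution covering the optimal policy is no help. Our condition is a single-policy form of pushforward concentrability (Xie & Jiang, 2021). It places no restriction on suboptimal actions.

**Posterior Sampling.** Our online phase is optimistic posterior sampling (Zhang, 2022; Agarwal & Zhang, 2022), and we use their scheme of a potential argument followed by decoupling. Our offline phase uses weight doubling in the style of Littlestone (1988) and Clarkson (1995). The new steps are the envelope and the proof that an envelope of fixed accuracy yields decoupling with no additive error.

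## 2. Preliminary

We consider a goal-conditioned MDP with state space $\mathcal S$, $A\ge2$ actions, discount $\gamma$, and a known reward $r(s,g)\in[0,1]$. We take $\mathcal S$ countable, and no bound depends on its size. The unknown transition kernel $P^\star=P_{M^\star}$ belongs to a known finite class $\{P_M:M\in\mathcal M\}$. Set $H=1/(1-\gamma)$ and $L=\log(e|\mathcal M|)$. For functions on $\mathcal S$, $\|\cdot\|$ is the $\ell_1$ norm, and inequalities, minima and positive parts are pointwise.

For each model and goal, fix a deterministic optimal policy $\pi_{M,g}$ with value $V_{M,g}$. We drop $g$ once the goal is given. The values $V^\pi$, $V^\star$ and $Q^\star$ refer to the true MDP.

**Suboptimality and online regret.** The learner follows one trajectory, drawing $a_t$ from a stationary policy $\pi_t$ chosen at time $t$. Let $\mathrm{SubOpt}(\pi,s)=V^\star(s)-V^\pi(s)$, and define

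$$\mathrm{Gap}(T)=\sum_{t=1}^T\big(V^\star(s_t)-Q^\star(s_t,a_t)\big),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{SubOpt}(\pi_t,s_t).$$

Wu et al. state (1) for $\mathrm{Reg}$, but they argue through a contextual bandit whose regret is $\mathrm{Gap}$. The distinction matters: Appendix A.5 shows that (1) cannot hold for $\mathrm{Reg}$ with the stated power of $H$. We bound both quantities and compare with (1) through $\mathrm{Gap}$.

### 2.1. Passive Data

The dataset is a list of states $z_1,\dots,z_N$. For each model, let

$$q_M(s')=\sup_{s,g}P_M\big(s'\mid s,\pi_{M,g}(s)\big).$$

**Definition 2.1** (Coverage). The dataset has coverage $C$ if, for all $i$ and $s'$,

$$q_{M^\star}(s')\le C\,\Pr(z_i=s'\mid z_1,\dots,z_{i-1}).$$

For independent draws from $\rho$, this says that $\Pr^{\pi^\star_g}(s_t=\cdot\mid s_0=s)\le C\rho$ for every start state $s$, goal $g$ and time $t\ge1$. It is a density-ratio analogue of the feature-covariance condition of Wu et al., which also ranges over all start states and goals. The learner is given $C$.

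### 2.2. Linear MDPs with Identifiable Dynamics

An MDP is *linear* if $P^\star(s'|s,a)=\langle\psi(s,a),\mu(s')\rangle$ for a known map $\psi$ into $\mathbb R^d$. It is *identifiable* if the unlabeled set $\{P^\star(\cdot|s,a)\}_a$ is known for every $s$. These two conditions together yield a known class of at most $A^d$ models (Appendix A.3). Thus, for finite action sets, our assumption on the dynamics is weaker than that of Wu et al.

## 3. Theoretical Analysis

How can finitely many unlabeled states keep helping for arbitrarily long? They cannot determine a value function exactly. They can, however, rule out models whose optimal actions lead away from the data, and a coarse test of this kind is enough. Algorithm 1 performs the test offline and then explores among the remaining models.

**Learning an envelope.** We seek a measure $\nu$ of small mass with $\|(q_{M^\star}-\nu)_+\|\le p$. We do not estimate the data distribution, which may be arbitrarily complex. Instead, each round adds a mixture of the models' uncovered parts to $\nu$ and halves the bound on the true model's uncovered mass.

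**Online learning.** The learner cuts its trajectory into epochs by tossing a private coin. In each epoch it follows the optimal policy of a sampled model. The state is never reset.

---

**Algorithm 1** Online Learning with a Passive Envelope

**Input:** passive states, coverage $C$, accuracy $p\in(0,1)$, confidence $\delta\in(0,1)$, rate $\lambda$.

▷ *Offline Phase*

1. Set $J=\lceil\log_2(C/p)\rceil$, $\zeta=\lceil\log(|\mathcal M|J/\delta)\rceil$ and $\nu=0$.
2. For $i=0,\dots,J-1$, with $k=2^{i+3}$:
   - Set $f_M=(q_M-\nu)_+$ if its norm is at most $C2^{-i}$, and $f_M=0$ otherwise. Give every model weight $1$.
   - For each of the next $k\zeta$ passive states $z$, record the current weighted average $\bar f$ of the functions $f_M$. Then double the weight of every $M$ with $f_M(z)>k\bar f(z)$.
   - Add to $\nu$ the mean of this round's recorded functions, multiplied by $k$.
3. Keep $\widehat{\mathcal M}=\{M:\|(q_M-\nu)_+\|\le p\}$, or all of $\mathcal M$ if this set is empty.

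▷ *Online Phase*

4. Receive the goal, and let $w$ be uniform on $\widehat{\mathcal M}$.
5. In each epoch, starting from the current state $s$:
   - Draw $M'\sim w$ and follow $\pi_{M'}$. After each transition, end the epoch with probability $1-\gamma$.
   - Update
$$w(M)\;\propto\; w(M)\,e^{\lambda V_M(s)/H}\prod_{t\in\text{epoch}}\sqrt{P_M(s_{t+1}|s_t,a_t)}.$$

---

### 3.1. Theoretical Guarantees

We begin with the offline phase.

**Theorem 3.1** (Accuracy of the Envelope). *Suppose the dataset has coverage $C$ and $N\ge16C\zeta/p$. Then $\|\nu\|\le8CJ$, and with probability at least $1-\delta$,*

$$\|(q_{M^\star}-\nu)_+\|\le p.$$

The proof is in Appendix A.1. Our main result uses an accuracy $p$ that does not depend on $T$.

**Theorem 3.2** (Regret without Offline Error). *Let $\alpha\in(0,1]$, $p=1/(2A^\alpha)$ and $D=CAJL$. Suppose the dataset has coverage $C$ and*

$$N\ge32\,CA^\alpha\zeta .$$

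*With probability at least $1-\delta$ over the dataset, the following holds for every goal, initial state and $T$. Algorithm 1, with $\lambda$ as in Appendix A.2, satisfies*

$$\mathbb E\,\mathrm{Gap}(T)\le B:=121\,H\,D^{\frac\alpha{1+\alpha}}\,T^{\frac1{1+\alpha}},\qquad \mathbb E\,\mathrm{Reg}(T)\le\lceil H\log(HT)\rceil B+H.$$

*The expectations are over the online phase. In particular, $\alpha=1$ gives $\mathbb E\,\mathrm{Gap}(T)\le121H\sqrt{CAJLT}$.*

The proof is in Appendix A.2. The required dataset size depends on none of $T$, $H$ and $|\mathcal S|$. We next specialize to the setting of (1).

**Corollary 3.3.** *In a linear MDP with identifiable dynamics, Theorem 3.2 applies with $L\le1+d\log A$. Moreover, the online phase alone, run on $\widehat{\mathcal M}=\mathcal M$ with no coverage assumption, achieves*

$$\mathbb E\,\mathrm{Gap}(T)\le60H\sqrt{d(1+d\log A)T}.$$

The proof is in Appendix A.3. The second statement is close in spirit to the linear results of Agarwal & Zhang (2022). We include it to show that the first term of (1) can be deleted under the original assumptions. Under Definition 2.1, the first statement also reduces the factor $d$ in the second term to $\widetilde O(\sqrt{CAd})$ whenever $CA<d$.

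## 4. Lower Bounds

A *problem* with parameters $(C,A,H,L)$ consists of a class with $\log(e|\mathcal M|)\le L$ and, for each member, a distribution of independent passive states with coverage $C$. We say that it *forces regret $B$* if every algorithm has, on some member,

$$\mathbb E\,\mathrm{Gap}(T)\ge B,$$

and, on some member,

$$\mathbb E\,\mathrm{Reg}(T)\ge HB.$$

These expectations include the dataset.

**Theorem 4.1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $A\ge7$, $b=\lfloor(A-3)/2\rfloor$, $T\ge2$ and $\min\{C,H,L\}\ge c_1\log T$. In each case below, some problem forces the stated regret.*

**(a) Limited data.** *Let $\alpha\in(0,1]$, and let $T=\lceil CAL\,b^{(1+\alpha)j}\rceil$ for an integer $j$ with $b^{\alpha j}\ge H$. If $N\le c_0CA^\alpha/\log^3T$, the regret is*

$$c_0\,H\,(CAL)^{\frac\alpha{1+\alpha}}\,T^{\frac1{1+\alpha}}\big/\log^2T.$$

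**(b) Unlimited data.** *If $T\ge H^2CAL$, then for every $N$ the regret is $c_0H\sqrt{CALT}$.*

**(c) No data.** *If $N=0$ and $T=\lceil H^2CAL\,b^j\rceil$ for an integer $j\ge0$, the regret is $c_0T/\log^2T$.*

**(d) Coverage from one start.** *Suppose coverage is required only of the optimal policy's state marginals from the actual initial state. Let $0<p\le1/H$ and $T=\lceil CAL\,b^j/p\rceil$ for an integer $j\ge1$. If $N\le c_0C/(p\log^3T)$, the regret is $c_0HpT/\log^2T$.*

The proof is in Appendix A.4.

Part (b) shows that data beyond $\widetilde O(CAL)$ states cannot improve the worst-case rate. Part (a) matches the rest of the curve, with dataset thresholds that differ by a factor $O(\zeta\log^3T)$. For $L\asymp\log T$ and $\delta=1/T$, this factor is polylogarithmic in $T$. The exponent is then determined up to $O(\log\log T/\log A)$.

Part (c) separates passive RL from pure online RL. Take $A=7$ and $C,H,L\asymp\log T$. Without data the regret is $\widetilde\Omega(T)$, while polylogarithmically many passive states reduce it to $\widetilde O(\sqrt T)$.

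Part (d) explains why Definition 2.1 ranges over start states. Under ordinary single-policy concentrability, an offline error of order $HCT/N$, up to logarithms, is unavoidable.

## 5. Conclusion

A passive dataset of fixed size can eliminate the offline error in online RL, for an arbitrary finite model class and without resets. As the dataset grows by a factor of $A$, the regret exponent falls from $1$ to $1/2$, and further data do not improve the worst case. The result is statistical: the algorithm enumerates the class and is given $C$. We have not determined whether the factor $\log|\mathcal M|$ in the dataset size is necessary.

## References

Agarwal, A. and Zhang, T. Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity. *NeurIPS*, 2022.

Chen, H., He, Y., and Zhang, C. On interpolating experts and multi-armed bandits. *ICML*, 2024.

Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

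Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

Misra, D., Saran, A., Xie, T., Lamb, A., and Langford, J. Towards principled representation learning from videos for reinforcement learning. *ICLR*, 2024.

Song, Y., Zhou, Y., Sekhari, A., Bagnell, J. A., Krishnamurthy, A., and Sun, W. Hybrid RL: Using both offline and online data can make RL efficient. *ICLR*, 2023.

Song, Y., Bagnell, J. A., and Singh, A. Hybrid reinforcement learning from offline observation alone. *ICML*, 2024.

Sun, W., Vemula, A., Boots, B., and Bagnell, J. A. Provably efficient imitation learning from observation alone. *ICML*, 2019.

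Tan, K. and Xu, Z. From POMDP theory to deep RL with particle filters. arXiv:2610.27575, 2026.

Uehara, M. and Sun, W. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

Wu, C., Hu, H., Yang, Y., Zhang, N., and Zhang, C. Planning, fast and slow: Online reinforcement learning with action-free offline data via multiscale planners. *ICML*, 2024.

Xie, T. and Jiang, N. Batch value-function approximation with only realizability. *ICML*, 2021.

Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. The role of coverage in online reinforcement learning. *ICLR*, 2023.

Zhang, T. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

## A. Deferred Proofs and Auxiliary Lemmas

Write $x=(s,a)$, and define

$$e_M(x)=\tfrac12\|P_M(\cdot|x)-P^\star(\cdot|x)\|,\qquad \Delta_M=V_M-V^{\pi_M}.$$

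An epoch started at $s_0$ consists of pairs $x_0,\dots,x_{\ell-1}$. Its length is independent of the transitions, with $\Pr(\ell>t)=\gamma^t$ and $\mathbb E\ell=H$. For a distribution $w$ on models, let

$$I=I(w,s_0)=\mathbb E_{M,M'\sim w}\,\mathbb E^{\pi_{M'}}\min\Big\{1,\sum_{t<\ell}e_M(x_t)^2\Big\}.$$

Here $M$ and $M'$ are independent, and the epoch is run in the true MDP. Both upper bounds follow from an inequality of the form

$$\mathbb E_{M\sim w}\,\Delta_M(s_0)\le H^2\varepsilon+H\sqrt{H\kappa I}\qquad\text{for all }s_0\text{ and all }w\text{ on }\widehat{\mathcal M}.\tag{2}$$

Lemma A.2 converts (2) into a regret bound.

### A.1. Proof of Theorem 3.1

Round $i$ adds mass at most $2^{i+3}\cdot C2^{-i}=8C$, so $\|\nu\|\le8CJ$. The rounds use fewer than $2^{J+3}\zeta\le16C\zeta/p$ states in total.

Coverage gives $\|q_{M^\star}\|\le C$. Suppose inductively that $f=(q_{M^\star}-\nu)_+$ has norm at most $C2^{-i}$ at the start of round $i$, so that $f_{M^\star}=f$. Index this round's samples by $t\le k\zeta$. Let

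$$\chi_t=\mathbf 1\{f(z_t)>k\bar f_t(z_t)\},$$

and let $\bar\chi_t$ be its mean given the earlier samples.

By Markov's inequality, each step doubles at most a $1/k$ fraction of the total weight. Comparing the weight of $M^\star$ with the total gives $2^{\sum_t\chi_t}\le|\mathcal M|e^{\zeta}$.

The conditional mean of $2^{-\chi_t}$ is $1-\bar\chi_t/2\le e^{-\bar\chi_t/2}$, so $\prod_t2^{-\chi_t}e^{\bar\chi_t/2}$ has mean at most $1$. Hence, with probability at least $1-\delta/J$,

$$\tfrac12\sum_t\bar\chi_t\le\log|\mathcal M|+\zeta+\log(J/\delta)\le2\zeta.$$

The function $\bar f_t$ depends only on earlier samples, and $f\le q_{M^\star}$. Coverage therefore gives

$$\|(f-k\bar f_t)_+\|\le\sum_sf(s)\mathbf 1\{f(s)>k\bar f_t(s)\}\le C\bar\chi_t.$$

By convexity of the positive part, the uncovered mass after the round is at most $4C\zeta/(k\zeta)=C2^{-i-1}$. A union bound over the $J$ rounds completes the proof. ∎

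### A.2. Proof of Theorem 3.2

Work on the event of Theorem 3.1. Then $M^\star\in\widehat{\mathcal M}$, and

$$\|(P_M(\cdot|s,\pi_M(s))-\nu)_+\|\le p\qquad\text{for all }s\text{ and all }M\in\widehat{\mathcal M}.\tag{3}$$

Fix $s_0$, a distribution $w$ on $\widehat{\mathcal M}$, and an integer $j\ge0$.

**Step 1: Trim the true kernel.** Let $E(\cdot|x)=(P^\star(\cdot|x)-\nu)_+$. Let $\widetilde E(\cdot|x)$ equal $E(\cdot|x)$ if its mass is at most $p$, and otherwise its rescaling to mass $p$. Define

$$\widetilde P=\min\{P^\star,\nu\}+\widetilde E\le P^\star,\qquad U_M(\cdot|s)=\min\{P_M,\widetilde P\}(\cdot|s,\pi_M(s)).$$

At $x=(s,\pi_M(s))$, inequality (3) gives $\|E(\cdot|x)\|\le p+e_M(x)$. So trimming removes mass at most $e_M(x)$. Since $\min\{P_M,P^\star\}(\cdot|x)$ has mass $1-e_M(x)$,

$$e_M(x)\le1-\|U_M(\cdot|s)\|\le2e_M(x).\tag{4}$$

Let $\mu_t=\delta_{s_0}U_M^t$, where $\delta_{s_0}$ is the point mass at $s_0$, and let $m_M=\sum_{t\ge0}\gamma^t\mu_t$.

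**Step 2: Dominate all the trimmed occupancies by one measure.** Define

$$F(\cdot|s)=\sum_a\widetilde E(\cdot|s,a),\qquad \Lambda=H(\nu+\delta_{s_0})\sum_{i=0}^jF^i.$$

Neither depends on $M$. Each row of $F$ has mass at most $Ap=A^{1-\alpha}/2$, so

$$\|\Lambda\|\le H(8CJ+1)\sum_{i\le j}(Ap)^i\le18HCJA^{(1-\alpha)j}.\tag{5}$$

Split $U_M=X+Y$, where $X(\cdot|s)=\min\{U_M(\cdot|s),\nu\}$. Then $Y(\cdot|s)\le\widetilde E(\cdot|s,\pi_M(s))$. In particular, $Y\le F$ and each row of $Y$ has mass at most $p$. Iterating $\mu_t=\mu_{t-1}X+\mu_{t-1}Y$ gives, for $n=\min\{t,j+1\}$,

$$\mu_t=\sum_{i<n}\mu_{t-1-i}XY^i+\mu_{t-n}Y^n.$$

The $i$-th term of the sum is at most $\nu F^i$. If $t\le j$, the last term is at most $\delta_{s_0}F^t$. Otherwise it has mass at most $p^{j+1}$. Summing over $t$ with weights $\gamma^t$,

$$\|(m_M-\Lambda)_+\|\le Hp^{j+1}.\tag{6}$$

**Step 3: Bound the value error.** Evaluate all kernels at $x=(s,\pi_M(s))$. The Bellman equations and (4) give

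$$\Delta_M(s)=\gamma\big[U_M\Delta_M+(P_M-U_M)V_M-(P^\star-U_M)V^{\pi_M}\big]\le\gamma U_M\Delta_M(s)+2He_M(x).$$

Define

$$\widetilde m_M(s,a)=\min\{m_M(s),\Lambda(s)\}\mathbf 1\{a=\pi_M(s)\},\qquad u(x)=\mathbb E_{M\sim w}[\widetilde m_M(x)e_M(x)].$$

Iterating the inequality and using (6),

$$\mathbb E_{M\sim w}\Delta_M(s_0)\le2H^2p^{j+1}+2H\sum_xu(x).\tag{7}$$

**Step 4: Decouple the model from the policy.** At $x=(s,a)$, symmetry between $M$ and $M'$ gives

$$u(x)^2\le2\,\mathbb E\big[\widetilde m_M\widetilde m_{M'}e_Me_{M'}\mathbf 1\{e_{M'}\le e_M\}\big]\le2\Lambda(s)\,\mathbb E\big[\widetilde m_{M'}\min\{e_M^2,e_{M'}\}\big].\tag{8}$$

We claim that, for fixed $M$ and $M'$,

$$\sum_x\widetilde m_{M'}(x)\min\{e_M(x)^2,e_{M'}(x)\}\le2\,\mathbb E^{\pi_{M'}}\min\Big\{1,\sum_{t<\ell}e_M(x_t)^2\Big\}.\tag{9}$$

To see this, run $\pi_{M'}$ in the true MDP. After a transition from $s$ to $s'$, keep the run *alive* with probability $U_{M'}(s'|s)/P^\star(s'|s,\pi_{M'}(s))$. The left side of (9) is at most the expected sum of $\min\{e_M^2,e_{M'}\}(x_t)$ over the times $t<\ell$ at which the run is still alive.

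Let $\sigma$ be the first $t$ with $\sum_{i\le t}e_M(x_i)^2>1$. The terms before $\sigma$ sum to at most $\min\{1,\sum_{t<\ell}e_M(x_t)^2\}$. By (4), $e_{M'}(x_t)$ is at most the probability of dying at step $t$, and a run dies at most once. So the terms from $\sigma$ onward have conditional expected sum at most $1$. They occur only when $\sigma<\ell$, and on that event the minimum on the right of (9) equals $1$. This proves (9).

Cauchy–Schwarz over pairs with $\Lambda(s)>0$, together with (8) and (9), gives

$$\Big(\sum_xu(x)\Big)^2\le A\|\Lambda\|\sum_{x=(s,a)}\frac{u(x)^2}{\Lambda(s)}\le4A\|\Lambda\|I.$$

By (5) and (7), inequality (2) holds with

$$\kappa=288\,CAJ\,A^{(1-\alpha)j},\qquad\varepsilon=A^{-\alpha(j+1)}.$$

**Step 5: Choose the depth.** If $T<D$, take $j=0$. The bound $R\le HT$ in Lemma A.2 then suffices.

Otherwise, let $y=(T/D)^{1/(1+\alpha)}$ and $j=\lfloor\log_Ay\rfloor$. Then $\kappa LT\le288D^2y^2$ and $\varepsilon T\le Dy$. With $\lambda=\min\{1,\sqrt{L/(12\kappa T)}\}$, Lemma A.2 gives

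$$R\le(7\sqrt{288}+2)HDy\le121HDy=B.$$

Both claims follow from the same lemma. ∎

### A.3. Proof of Corollary 3.3

**The model class.** Choose at most $d$ pairs $x_i$ whose features form a basis for the span of all features. Every $P^\star(\cdot|x)$ is a known linear combination of the distributions $P^\star(\cdot|x_i)$. Identifiability leaves at most $A$ possibilities for each of these. Let $\mathcal M$ consist of the choices that define a valid kernel. Then $|\mathcal M|\le A^d$, and every member is linear in $\psi$. This proves the first statement.

**Decoupling with common features.** Let $f_M(x)=((P_M-P^\star)V_M)(x)/H$. This function is linear in $\psi(x)$, and $|f_M|\le e_M$. Along $\pi_M$ we have $\Delta_M=\gamma Hf_M+\gamma P^\star\Delta_M$. Unroll this identity up to the first time at which the running sum of $|f_M|$ exceeds $1$, and use $\Delta_M\le H$ there. This yields

$$\Delta_M(s_0)\le2H\,\mathbb E^{\pi_M}\min\Big\{1,\sum_{t<\ell}|f_M(x_t)|\Big\}.\tag{10}$$

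Draw $n$ independent models $M_i\sim w$, each with its own independent epoch from $s_0$, of length $\ell_i$. Let $G_i$ be the sum of $f_{M_i}^2$ over epoch $i$, and let $S_i$ be its sum over the other epochs. Put $Q_i=G_i/(G_i+S_i)$, with $0/0=0$.

Let $\Sigma$ be the Gram matrix of all visited features. Cauchy–Schwarz gives $f_{M_i}(x)^2\le(G_i+S_i)\,\psi(x)^\top\Sigma^+\psi(x)$ at every visited $x$. Summing gives $\sum_iQ_i\le d$, so $\mathbb EQ_1\le d/n$. Also, $\bar S=\min\{1,S_1\}$ is independent of $\ell_1$ and has mean at most $(n-1)I$.

Checking the cases $S_1\ge1$, $G_1>S_1$ and $G_1\le S_1<1$ shows that

$$\min\Big\{1,\sum_{\text{epoch }1}|f_{M_1}|\Big\}\le\bar S+2Q_1+\sqrt{2\ell_1\bar SQ_1}.$$

The mean of the right side is at most $(n-1)I+2d/n+\sqrt{2HdI}$. Taking $n=\lceil\sqrt{2d/I}\rceil$, or $n\to\infty$ if $I=0$, bounds this by $3\sqrt{2HdI}$. By (10), inequality (2) holds with $\kappa=72d$ and $\varepsilon=0$. Lemma A.2 finishes the proof. ∎

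### A.4. Proof of Theorem 4.1

One construction gives all four parts. The factor $L$ comes from hiding one biased coordinate in one of many groups, as in lower bounds for grouped bandits (Chen et al., 2024). We analyze it by the second-moment method for mixtures (Ingster & Suslina, 2003).

Fix an integer $j\ge0$ and $p\in(0,1]$. Put $q=p^j$ and $\tau=10^{-4}(j+2)^{-2}$. We show that the conditions

$$T\ge CAL\,b^j\max\{1/q,\,H^2q\},\qquad Njp\le\tau C\tag{11}$$

force regret

$$c\,H\sqrt{CALT\,b^jq}\,\big/(j+2)^2\tag{12}$$

for an absolute constant $c>0$.

**Construction.** Let $h=\lfloor\log_2(C/6)\rfloor$, $m=\lceil Hq\rceil$ and $n=\lceil e^{L/2}\rceil$. Each $v\in\{0,1\}^h$ indexes a $b$-ary tree of depth $j$ and two payoff states $(v,+)$ and $(v,-)$.

A tree state is a node together with a label $(i,\xi)\in[m]\times\{\pm1\}^n$, drawn uniformly afresh on every arrival. The reward is $1/2$ at tree states, $1$ at $(v,+)$ and $0$ at $(v,-)$. There is a single goal, and the initial state is a payoff state. The transitions are as follows.

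- From $(v,\pm)$, every action moves to the root of tree $v$ with probability $1/H$ and otherwise stays.
- At a tree state, two *navigation* actions shift a $0$ or a $1$ into $v$ and move to the root of the resulting tree. A third returns to the root of tree $v$. Any unused action duplicates the third.
- At an internal node, action $(k,\sigma)\in[b]\times\{\pm1\}$ descends to child $k$ with probability $p$ and otherwise returns to the root.
- At a leaf, action $(k,\sigma)$ is a *bet* on the *arm* $(v,\text{leaf},i,k)$. It leads to $(v,+)$ with probability $1/2+\epsilon y$, and otherwise to $(v,-)$.

There are $G=2^hb^{j+1}m$ arms. A model is a pair $(\eta,\theta)$ of an arm and a coordinate $\theta\in[n]$. In that model, $y=\sigma\xi_\theta$ for bets on $\eta$, and $y=0$ for all other state-action pairs. In the auxiliary *null model*, $y$ is always $0$. Set

$$\omega=\frac qm,\qquad\epsilon^2=\frac{\tau G\log n}{16T\omega},\qquad n_0=\Big\lfloor\frac{2T\omega}{\tau G}\Big\rfloor.$$

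The definition of $m$ gives $H\omega\le1$ and $\min\{q,1/H\}\le2\omega$. Condition (11) gives $GL\le T\omega$, so $\epsilon\le1/2$. It also gives $h,j\le\log_2T$. For large $c_1$ we therefore have

$$h+j\le H/2,\quad j\le C/2,\quad G\ge2\cdot10^6(j+2)^3,\quad\log(eGn)\le L,\quad T/\sqrt n\le4\tau^2.$$

**Values.** In the null model, every policy has value $H/2$ at tree states and $H/2\pm H/(2+2\gamma)$ at payoff states. Call this function $V_0$. Its Bellman residual in model $(\eta,\theta)$ is $\beta y$, where $\beta=\gamma\epsilon H/(1+\gamma)\ge\epsilon H/4$. Hence

$$V^\pi=V_0+\beta Y^\pi,\qquad Y^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^ty_t.$$

A stay at a payoff state multiplies the discount by $\gamma/(1+\gamma)\in[1/3,1/2]$ in expectation. So the expected discounted number of bets is at most $2$, and $Y^\star\le2$.

From any state, the learner can leave a payoff state if necessary and then reach the correct root in $h$ shifts. It can then make repeated attempts to bet on $\eta$ with $\sigma=\xi_\theta$. Each attempt takes at most $j+1$ steps and succeeds with probability $\omega$. Counting only the first success,

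$$Y^\star(s)\ge\frac13\cdot\frac{\gamma^{h+j}\,\omega}{1-(1-\omega)\gamma^{j+1}}\ge y_0:=\frac{H\omega}{6(j+2)}\qquad\text{for all }s.\tag{13}$$

**Coverage.** No optimal action attempts to descend to a node off the path to $\eta$. To see this, let $W>0$ be the largest expected value of $Y^\star$ after a navigation action in the current tree. From an off-path node, no nonzero $y$ is collected before reaching one of the navigation destinations. Thus $Y^\star\le\gamma W$ there, and navigating is strictly better than attempting that descent.

Let $\rho_\eta$ put mass $1/C$ on each root and each payoff state, and mass $p/C$ on each of the $j$ non-root nodes on the path to $\eta$. Labels are uniform. Since $3\cdot2^h+j\le C$, the remaining mass is nonnegative, and we place it on a fixed payoff state. This distribution has coverage $C$.

Moving the path mass to that same payoff state gives a distribution $\rho_0$ that does not depend on $\eta$. The two laws of the dataset differ by at most $Njp/C\le\tau$ in total variation.

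**Indistinguishability.** Let $\mathbb P_0$ be the law of the whole experiment, including the learner's randomness, under the null model and $\rho_0$. Let $\mathbb P_\eta$ be its law under $\rho_\eta$ and model $(\eta,\theta)$, with $\theta$ uniform. Let $N_\eta$ count the bets on $\eta$ in $T$ steps.

Each bet requires a preceding exit from a payoff state. It also requires $j$ successful descents in the immediately preceding steps. So the expected number of bets is at most $T\min\{1/H,q\}\le2T\omega$. Markov's inequality gives

$$\operatorname{avg}_\eta\mathbb P_0(N_\eta>n_0)\le\tau.$$

Consider a modified experiment that uses $\rho_0$ and biases only the first $n_0$ bets on $\eta$. Let $Z_{\theta,t}$ be its likelihood ratio to $\mathbb P_0$ before the action at time $t$. A counted bet with outcome $o\in\{\pm1\}$ multiplies this ratio by $1+2\epsilon\sigma\xi_\theta o$. Therefore

$$\mathbb E_0Z_{\theta,t}^2\le(1+4\epsilon^2)^{n_0}\le\sqrt n.$$

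The average $\bar Z_t=n^{-1}\sum_\theta Z_{\theta,t}$ is a martingale under $\mathbb P_0$. Whether or not the learner bets at time $t$, its squared increment is at most

$$4\epsilon^2\Big(n^{-1}\sum_\theta Z_{\theta,t}\,\xi_{t,\theta}\Big)^2,$$

where we draw an unused label at payoff states. The label $\xi_t$ is independent of the ratios $Z_{\theta,t}$, so this quantity has mean at most $n^{-1/2}$. The $\chi^2$ divergence of the modified mixture from $\mathbb P_0$ is thus at most $T/\sqrt n\le4\tau^2$, and the total variation distance is at most $\tau$.

Restoring the later biases changes nothing on the event $\{N_\eta\le n_0\}$. Restoring $\rho_\eta$ costs at most $\tau$. Altogether,

$$\operatorname{avg}_\eta\mathrm{TV}(\mathbb P_\eta,\mathbb P_0)\le3\tau.\tag{14}$$

**The bound on $\mathrm{Gap}$.** Realize the descents with independent random variables indexed by time. A bet on $\eta$ at time $t$ requires the preceding $j$ variables to signal success and the label $i$ to match. This event has probability $\omega$, and two such events more than $j$ steps apart are independent. Hence, in every model,

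$$\mathbb EN_\eta^2\le(T\omega)^2+(2j+1)T\omega\le2(T\omega)^2.$$

By (14), $\operatorname{avg}_\eta\mathbb P_\eta(N_\eta>n_0)\le4\tau$. Cauchy–Schwarz then gives

$$\operatorname{avg}_\eta\mathbb E_\eta N_\eta\le n_0+\sqrt{8\tau}\,T\omega\le0.04\,T\omega/(j+2).$$

The action gap at time $t$ is $\beta\,\mathbb E[Y^\star(s_t)-y_t-\gamma Y^\star(s_{t+1})\mid s_t,a_t]$. Telescoping and using (13), the average of $\mathbb E\,\mathrm{Gap}(T)$ over models is at least

$$\beta\Big(\frac{Ty_0}H-2-\frac{0.04\,T\omega}{j+2}\Big)\ge\frac{\beta T\omega}{10(j+2)}.$$

**The bound on $\mathrm{Reg}$.** Let $X_{\eta,t}$ be the expected discounted number of bets on $\eta$ when $\pi_t$ is followed from $s_t$. As a function of $(\pi_t,s_t)$, it is the same in every model, because the two payoff states of a tree have the same exit law. Also, $Y^{\pi_t}(s_t)\le X_{\eta,t}$.

The probability of being at a leaf at any given time is at most $q$. Therefore $\mathbb E_0\sum_\eta X_{\eta,t}\le\min\{2,Hq\}\le4H\omega$. Markov's inequality and (14) give

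$$\operatorname{avg}_\eta\mathbb P_\eta(X_{\eta,t}>y_0/2)\le48(j+2)/G+3\tau\le1/2.$$

So the average of $\mathbb E\,\mathrm{Reg}(T)$ over models is at least

$$\frac{\beta Ty_0}4=\frac{H\beta T\omega}{24(j+2)}.$$

Finally, $\beta T\omega\ge(H/16)\sqrt{\tau G\omega T\log n}$, with $G\omega\ge CAb^jq/48$ and $\log n\ge L/2$. This proves (12).

**The four cases.** For (a), take $p=b^{-\alpha}$. Then $q\le1/H$ and $p\le4A^{-\alpha}$, so (11) holds for small $c_0$. Moreover,

$$\sqrt{CALT\,b^jq}\ge CAL\,b^j\ge(CAL)^{\frac\alpha{1+\alpha}}(T/2)^{\frac1{1+\alpha}}.$$

For (b), take $j=0$. For (c), take $p=1$.

For (d), let the first descent succeed with probability $p$ and all deeper descents succeed surely, and put $q=p$. From the initial state, each non-root depth has probability at most $p$ at every time. Thus $\rho_\eta$ covers the optimal policy's marginals. The rest of the proof uses only that a full descent succeeds with probability $q$, so (12) again follows from (11). Substituting $CAL\,b^j\ge pT/2$ gives the claim. ∎

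### A.5. The Horizon Factor in Equation (1)

Let $T\ge H\ge4$ and $\epsilon=\frac12\sqrt{H/T}$. Take states $\{0,1\}$ with $r(s)=s$. State $1$ moves to $0$ with probability $1/H$. At state $0$, one action moves to $1$ with probability $(1+\epsilon)/H$ and the other with probability $1/H$. This is the two-state example of Jaksch et al. (2010).

The MDP is linear with constant dimension. The two labelings of the actions have the same outcome sets, and the uniform behavior policy produces the same passive data under both. All four state transitions have positive probability under every policy, so the data cover the optimal policy with a coefficient independent of $N$.

If a policy leaves state $0$ with probability $u\le2/H$, then

$$V^\pi(1)-V^\pi(0)=\frac H{1+\gamma+\gamma uH}\ge\frac H4.$$

Hence the worse action has gap at least $\gamma\epsilon/4$. The discounted time spent at state $0$ is at least $H-V^\pi(1)=\gamma(V^\pi(1)-V^\pi(0))\ge\gamma H/4$. A policy that gives the worse action probability $z$ therefore has suboptimality at least $z\gamma^2\epsilon H/16$ at both states.

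Over $T$ steps, the KL divergence between the labelings is at most $2T\epsilon^2/H=1/2$. By Pinsker's inequality, $\mathbb Ez_t\ge1/4$ at each time, on average over the labelings. For every $N$, one labeling thus has

$$\mathbb E\,\mathrm{Reg}(T)\ge\gamma^2H^{3/2}\sqrt T/128.$$

For large $H$ and $N$, this exceeds (1).

### A.6. Technical Lemmas

**Lemma A.1.** *For an epoch run with any fixed policy, let*

$$Z=\prod_{t<\ell}\sqrt{\frac{P_M(s_{t+1}|x_t)}{P^\star(s_{t+1}|x_t)}}.$$

*Then $\mathbb EZ\le1-\frac17\,\mathbb E\min\{1,\sum_{t<\ell}e_M(x_t)^2\}$.*

*Proof.* Let $h(x)=1-\sum_{s'}\sqrt{P_M(s'|x)P^\star(s'|x)}$ and $S=\sum_{t<\ell}h(x_t)$. Conditioning on $\ell$ and then on successive transitions gives $\mathbb E[Ze^S]\le1$ and $\mathbb EZ^2\le1$. By Hölder's inequality,

$$\mathbb EZ\le(\mathbb E[Ze^S])^{1/2}(\mathbb EZ^2)^{1/4}(\mathbb Ee^{-2S})^{1/4}\le(\mathbb Ee^{-2S})^{1/4}.$$

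Now use $e_M^2\le2h$, the inequality $e^{-y}\le1-(1-e^{-1})\min\{1,y\}$ for $y\ge0$, and $(1-e^{-1})/4\ge1/7$. ∎

The next lemma adapts the potential argument of Zhang (2022) and Agarwal & Zhang (2022) to epochs of random length.

**Lemma A.2.** *Suppose $M^\star\in\widehat{\mathcal M}$ and (2) holds with $\kappa\ge1$. Set $\lambda=\min\{1,\sqrt{L/(12\kappa T)}\}$. Let $K$ be the number of epochs begun by time $T$. Let $s^k$ and $\pi^k$ be the start state and policy of epoch $k$, and put $R=\mathbb E\sum_{k\le K}\mathrm{SubOpt}(\pi^k,s^k)$. Then*

$$R\le\min\big\{HT,\ 7H\sqrt{\kappa LT}+2H\varepsilon T\big\},$$

$$\mathbb E\,\mathrm{Gap}(T)\le R,\qquad\mathbb E\,\mathrm{Reg}(T)\le\lceil H\log(HT)\rceil R+H.$$

*Proof.* For the analysis, run the last epoch to completion. The event $\{k\le K\}$ is determined when epoch $k$ begins. We have $K\le T$, $\mathbb EK\le1+T/H$ and $R\le H\,\mathbb EK$. These facts prove the bound on $R$ if $T<H$ or $L>12\kappa T$. So assume that $\mathbb EK\le2T/H$ and $\lambda^2=L/(12\kappa T)$.

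Let $v_k(M)=(V_M-V^\star)(s^k)/H\in[-1,1]$, and let $Z_k(M)$ be the product in Lemma A.1 for epoch $k$. Define

$$W_k=\sum_{M\in\widehat{\mathcal M}}\prod_{i<k}e^{\lambda v_i(M)}Z_i(M).$$

The sampling distribution $w_k$ is proportional to the summands. The summand of $M^\star$ equals $1$, so

$$-L\le\log\frac{W_{K+1}}{W_1}\le\sum_{k\le K}\Big(\mathbb E_{M\sim w_k}\big[e^{\lambda v_k(M)}Z_k(M)\big]-1\Big).$$

Write $I_k=I(w_k,s^k)$ and $\bar v_k=\mathbb E_{M\sim w_k}v_k(M)$. For $|v|\le1$ we have $e^{-1}\le e^{\lambda v}\le1+\lambda v+\lambda^2$. By Lemma A.1, the $k$-th term therefore has conditional mean at most $\lambda\bar v_k+\lambda^2-I_k/20$. Hence

$$\mathbb E\sum_{k\le K}\Big(-\bar v_k+\frac{I_k}{20\lambda}\Big)\le\frac L\lambda+\lambda\,\mathbb EK.$$

By (2) and the AM–GM inequality, the conditional mean of $\mathrm{SubOpt}(\pi^k,s^k)/H$ is at most

$$-\bar v_k+H\varepsilon+\frac{I_k}{20\lambda}+5\lambda H\kappa.$$

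Summing gives $R/H\le L/\lambda+12\lambda\kappa T+2\varepsilon T$, which proves the bound on $R$.

It remains to pass from epochs to time steps. For an epoch that follows $\pi$ from $s_0$, the performance difference identity gives

$$\mathbb E\sum_{t<\ell}\big(V^\star(s_t)-Q^\star(x_t)\big)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[V^\star(s_t)-Q^\star(x_t)\big]=\mathrm{SubOpt}(\pi,s_0).$$

Since action gaps are nonnegative, $\mathbb E\,\mathrm{Gap}(T)\le R$.

The tail of this series from time $t$ equals $\gamma^t\,\mathbb E\,\mathrm{SubOpt}(\pi,s_t)$, which is therefore at most $\mathrm{SubOpt}(\pi,s_0)$. With $n=\lceil H\log(HT)\rceil$,

$$\mathbb E\sum_{t<\ell}\mathrm{SubOpt}(\pi,s_t)\le n\,\mathrm{SubOpt}(\pi,s_0)+H^2\gamma^n\le n\,\mathrm{SubOpt}(\pi,s_0)+H/T.$$

Summing over the at most $T$ epochs proves the last claim. ∎
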